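# On the Complexity of Middle Grounds for Hierarchical Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

A middle ground, as defined by George and Ozaki, is a strongest consistent set of statements, each of which follows from the opinions of some stakeholder and contradicts no single statement of any stakeholder. We study reasoning with middle grounds under hierarchical preference models. We assume that the operator combining attribute values is monotone, has neutral element 0, and allows polynomial-time comparisons. If it is cancellative, like addition, then entailment from some and from all middle grounds are $\Sigma_4^p$-complete and $\Pi_4^p$-complete, and uniqueness is $\Sigma_3^p$-complete. If it has a positive idempotent value, like the maximum, then the two entailment problems are NEXPTIME-complete and coNEXPTIME-complete. Every continuous operator falls under one of these cases. The exponential lower bounds hold already for binary attributes combined by $\vee$ or $\wedge$, where ordinary entailment is polynomial. There, uniqueness is PSPACE-complete, and so is entailment from a middle ground that is known to be unique. All bounds persist if the middle ground as a whole must be consistent with each stakeholder statement. For this strengthening, this answers a question of George and Ozaki in the negative.

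## 1 Introduction

A committee that must settle a triage policy or a hiring decision rarely starts from consistent opinions. George and Ozaki (2025) propose to look for a *middle ground*, which keeps as much as possible of what follows from each member's opinions without directly contradicting any member. They apply this notion to comparisons between alternatives under *hierarchical models*. Such a model is a sequence of possibly overlapping sets of variables, called levels. An operator $\oplus$ combines the values within a level, and the first level that separates two alternatives decides between them.

**Example 1.** Applicants are described by the qualifications they hold. Under addition, the level $\{\mathsf{degree},\mathsf{licence}\}$ counts these two qualifications. Under $\vee$, it asks whether an applicant has either of them. Suppose two committee members state
$$\{\mathsf{degree}\}\geq\{\mathsf{degree},\mathsf{licence}\}\qquad\text{and}\qquad\{\mathsf{degree},\mathsf{licence}\}>\{\mathsf{degree}\}.$$
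Each statement rules out the other, so neither belongs to a middle ground. However, the first entails $\{\mathsf{degree}\}\geq\{\mathsf{licence}\}$, which nobody contradicts. A middle ground may contain this comparison and chain it with consequences of other members' opinions.

To act on a middle ground, the committee needs to know whether it is unique (UNIQUE), and whether given comparisons follow from some middle ground (SOME) or from all of them (ALL). George and Ozaki show that checking individual postulates is NP- or coNP-complete. They suggest that middle grounds are tractable where consistency and entailment are. They also ask whether strengthening their non-contradiction postulate P3, which treats the statements of a middle ground one by one, yields uniqueness or better algorithms. We obtain the following results, under the assumptions on operators in Section 3.1.

**A Dichotomy for Operators:** Every continuous operator is either cancellative or *saturating*, that is, has a positive idempotent value (Section 3.3). The table gives the complexity in both cases (Sections 4 and 5). Unqualified entries are completeness results, and the number of stakeholders is part of the input.

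| Operator | Ordinary entailment | UNIQUE | SOME | ALL |
|---|---|---|---|---|
| cancellative | in coNP | $\Sigma_3^p$ | $\Sigma_4^p$ | $\Pi_4^p$ |
| saturating | in coNP | PSPACE-hard, in EXPTIME | NEXPTIME | coNEXPTIME |
| $\vee$ or $\wedge$, binary variables | in P | PSPACE | NEXPTIME | coNEXPTIME |

**Intractability over a Tractable Logic:** By the last row, reasoning with middle grounds can be unconditionally intractable although entailment is polynomial. Choosing a convenient middle ground or representation does not avoid the difficulty. Unless PSPACE $\subseteq$ P/poly, even unique middle grounds have in general no polynomial-size representation that answers queries in polynomial time (Section 4.3).

**The Stronger Postulate:** The table is unchanged if P3 is imposed on the middle ground as a whole.

## 2 Related Work

The closest work is that of George and Ozaki (2025), whose definitions we use. It builds on a notion of middle ground for Horn expressions (Ozaki et al., 2024) and on hierarchical models with disjoint levels, for which entailment is coNP-complete (Wilson et al., 2015). George and Ozaki allow levels to overlap, and they use both addition and $\wedge$ in their examples. They show that middle grounds need not exist or be unique, and that existence is decidable in polynomial time for lexicographic models. To our knowledge, the complexity of our three problems was not known.

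Inference from all maximal consistent subsets of a listed propositional knowledge base is $\Pi_2^p$-complete (Eiter and Gottlob, 1992). Middle grounds select among the *consequences* of the input, as optimal ontology repairs do. For optimal repairs in the tractable logic $\mathcal{EL}$, reasoning with some or all repairs is in P and coNP, respectively (Baader et al., 2022). Selecting among consequences therefore need not be as costly as it is here. PSPACE-completeness is known for dominance in general CP-nets (Goldsmith et al., 2008), where the preferences of a single agent are already hard.

Our proofs use several known ideas. The greedy consistency test follows Wilson et al. (2015) and Wilson and George (2017). The law on indifference in Lemma 6(a) is the axiom of Kreps (1979) for preferences over menus. Theorem 11 adapts the reduction to paths with forbidden pairs of Gabow et al. (1976), and Theorem 13 selects truth values by conflicting statements in the manner of Eiter and Gottlob (1992). The new part is to make polynomially many stakeholder statements generate a prescribed exponential family of comparisons, while controlling all their other consequences.

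## 3 Reasoning with Middle Grounds

### 3.1 Hierarchical Preferences

**Operators:** Values lie in a real interval with least element 0. An *operator* $\oplus$ is a commutative, associative and monotone operation on this interval with neutral element 0, much as in Wilson et al. (2015). It is *cancellative* if $x<y$ implies $x\oplus z<y\oplus z$. It is *saturating* if $\lambda\oplus\lambda=\lambda$ for some $\lambda>0$. Addition is cancellative, while the maximum and capped addition are saturating.

The operator is fixed. We assume that the values allowed in inputs have finite encodings, and that their $\oplus$-combinations can be compared in polynomial time. They include 0 and a positive value $\lambda$, which is idempotent if $\oplus$ is saturating.

**Variables and Statements:** Let $V$ be a set of $m$ variables, each with a finite domain listed in the input. An *alternative* assigns a value to each variable. A *statement* has the form $\alpha\geq\beta$ (non-strict) or $\alpha>\beta$ (strict) for alternatives $\alpha,\beta$.

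**Definition 1 (Hierarchical Model).** A *level* is a non-empty set $Y\subseteq V$. It *supports*, *ties* or *opposes* a statement with sides $\alpha,\beta$ if $\bigoplus_{v\in Y}\alpha(v)$ is greater than, equal to or less than $\bigoplus_{v\in Y}\beta(v)$. A *model* is a non-empty finite sequence of levels. It satisfies a statement if its first level that does not tie the statement supports it, or if the statement is non-strict and all its levels tie it.

Consistency and entailment ($\models$) are defined as usual. A set of statements is *non-trivial* if some model satisfies it and some model does not. Since $\beta>\alpha$ is the negation of $\alpha\geq\beta$, entailment reduces to inconsistency.

**Lemma 1.** *Given a set $\Delta$ of statements, repeatedly choose a level that opposes no remaining statement and supports at least one, and delete the statements it supports. Then $\Delta$ is consistent iff some level opposes no statement of $\Delta$ and no strict statement remains at the end.*

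*Proof.* If both conditions hold, the chosen levels form a model. If none was chosen, take a single level that opposes nothing. Conversely, the first level of a model of $\Delta$ opposes nothing. If a strict statement remains, the first level of this model that does not tie all remaining statements can still be chosen. ∎

In particular, consistency is in NP and entailment is in coNP.

### 3.2 Notion of Middle Ground

A *profile* is a list $\Phi_1,\dots,\Phi_n$ of non-trivial sets of statements, one for each stakeholder. The members of $\bigcup_i\Phi_i$ are the *stakeholder statements*.

**Definition 2 (Middle Ground; George and Ozaki, 2025).** A set $\Phi$ is a *middle ground* for the profile if:

- (P1) $\Phi$ is non-trivial;
- (P2) $\Phi$ is equivalent to $\bigcup_i\Phi_i$ whenever this union is consistent;
- (P3) $\{\psi,\phi\}$ is consistent for every $\psi\in\Phi$ and every stakeholder statement $\phi$;
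- (P4) every member of $\Phi$ is entailed by some $\Phi_i$;
- (P5) every set that satisfies P1–P4 and entails $\Phi$ is equivalent to $\Phi$.

We also consider the variant in which P3 is replaced, also within P5, by

- (P3⁺) $\Phi\cup\{\phi\}$ is consistent for every stakeholder statement $\phi$.

UNIQUE asks whether a profile has exactly one middle ground up to equivalence. Given also a set $\Gamma$ of statements, SOME and ALL ask whether $\Gamma$ is entailed by some, respectively every, middle ground.

A *candidate* is a non-trivial statement that is entailed by some $\Phi_i$ and is consistent with each single stakeholder statement. Let $\Psi$ be the set of candidates. Under P3, a subset of $\Psi$ is *feasible* if it is consistent. Under P3⁺, it is *feasible* if it satisfies P3⁺.

The next lemma is Theorem 5 of George and Ozaki (2025), extended to P3⁺. Their statement speaks of maximal cardinality, but P5 requires maximality under inclusion, so we give a proof.

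**Lemma 2.** *Let $\bigcup_i\Phi_i$ be inconsistent. Up to equivalence, the middle grounds are the non-empty inclusion-maximal feasible sets. There is exactly one iff $\Psi$ is non-empty and feasible.*

*Proof.* Tautologies can be discarded. The sets satisfying P1–P4 are then the non-empty feasible sets. If $\Delta,\Delta'$ are feasible and $\Delta'\models\Delta$, then $\Delta\cup\Delta'$ is feasible. Hence a maximal feasible set contains every feasible set that entails it. It therefore satisfies P5, and distinct maximal sets are not equivalent. Conversely, a middle ground lies in a maximal feasible set and is equivalent to it by P5. The last claim holds because every single candidate is feasible. ∎

From now on we identify middle grounds with these maximal sets.

### 3.3 The Dichotomy

**Theorem 3.** *Let $\oplus$ be an operator as in Section 3.1. The following holds under both P3 and P3⁺.*

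1. *If $\oplus$ is cancellative, then UNIQUE is $\Sigma_3^p$-complete, SOME is $\Sigma_4^p$-complete and ALL is $\Pi_4^p$-complete.*
2. *If $\oplus$ is saturating, then SOME is NEXPTIME-complete and ALL is coNEXPTIME-complete. UNIQUE is PSPACE-hard and in EXPTIME, and it is PSPACE-complete if all domains are $\{0,\lambda\}$.*

*All lower bounds hold when every domain is $\{0,\lambda\}$.*

The two cases exclude each other, since an idempotent $\lambda$ satisfies $0\oplus\lambda=\lambda\oplus\lambda$. A standard argument from the theory of triangular norms (Klement et al., 2000) shows that they cover all continuous operators.

**Proposition 4.** *A continuous operator that is not cancellative is saturating.*

*Proof.* Let $x<y$ and $w=x\oplus z=y\oplus z$. As $x\oplus0<y\leq x\oplus y$, there is $u>0$ with $x\oplus u=y$. Then $w\oplus u=w$. So $u,\ u\oplus u,\dots$ is non-decreasing and bounded by $w$. Its limit is positive and, by continuity, idempotent. ∎

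**Proposition 5.** *For every operator, UNIQUE is in EXPTIME, SOME is in NEXPTIME and ALL is in coNEXPTIME. For cancellative operators, they are in $\Sigma_3^p$, $\Sigma_4^p$ and $\Pi_4^p$, respectively.*

*Proof.* If $\bigcup_i\Phi_i$ is consistent, it is the unique middle ground. Otherwise we apply Lemma 2. There are only exponentially many statements and levels. By Lemma 1, we can list $\Psi$ and test any subset for feasibility, maximality and entailment in exponential time. This decides UNIQUE. For SOME and the complement of ALL, we guess the subset.

Let $\oplus$ be cancellative. Suppose the characteristic vector of a level $Y$ is a linear combination of those of the earlier levels $Y_j$ of a model. Then
$$k\mathbf 1_Y+\sum_jp_j\mathbf 1_{Y_j}=\sum_jq_j\mathbf 1_{Y_j}$$
for integers $k\geq1$ and $p_j,q_j\geq0$. By cancellation, $Y$ ties every statement that all $Y_j$ tie, so $Y$ can be dropped. Hence every model is equivalent to one with at most $m$ levels, and we quantify only over these.

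A *witness* $\omega$ consists of one model under P3, and of one model of each stakeholder statement under P3⁺. Let $T(\omega)$ be the set of candidates true in all these models. The feasible sets are the subsets of the sets $T(\omega)$. Membership in $\Psi$ and in $T(\omega)$ is in $\mathrm P^{\mathrm{NP}}$. With $\omega$ ranging over witnesses such that $T(\omega)\neq\emptyset$:

- UNIQUE holds iff, for some $\omega$, every candidate is in $T(\omega)$.
- SOME holds iff, for some $\omega$, every model that violates $\Gamma$ violates some member of $T(\omega)$.
- ALL fails iff there are $\omega$ and a model of $T(\omega)$ violating $\Gamma$ such that, for every witness $\omega'$ and every $\psi'\in T(\omega')\setminus T(\omega)$, there is some $\psi\in T(\omega)\setminus T(\omega')$.

Counting quantifiers gives the bounds. ∎

## 4 Middle Grounds for Saturating Operators

### 4.1 Binary Variables

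In this section all domains are $\{0,\lambda\}$, so $\oplus$ acts as $\vee$. The results carry over to $\wedge$ by exchanging the two values and the two sides of every statement.

We identify an alternative with the set of variables that have value $\lambda$. We describe a level $Y$ by its complement $X=V\setminus Y$, which we call a *test*. The level gives value 0 to the subsets of $X$ and value $\lambda$ to all other alternatives.

For a set $\Delta$ of statements, let $G(\Delta)$ be the directed graph on the subsets of $V$ with an arc $A\to B$ whenever $B\subsetneq A$, or $\Delta$ contains $A\geq B$ or $A>B$. We call $\Delta$ *acyclic* if this graph is.

**Lemma 6.**

*(a) Every model satisfies $A\geq B$ for $B\subseteq A$. A model that is indifferent between $A$ and $B$ is indifferent between $D$ and $D\cup B$ for every $D\supseteq A$.*

*(b) An acyclic set $\Delta$ is consistent. It entails $A\geq B$ iff $G(\Delta)$ has a path from $A$ to $B$.*

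*(c) Consistency and entailment are decidable in polynomial time.*

*Proof.* (a) The first claim is monotonicity. For the second, each test of the model includes both or neither of $A$ and $B$. So each test that includes $D$ includes $D\cup B$.

(b) List all subsets of $V$ so that every arc leads to an earlier set. Use this list, without its last member $V$, as a sequence of tests. If $B$ precedes $A$, the tests before $B$ include neither set, and the test $B$ includes $B$ but not $A$. So the model satisfies $A>B$, and hence $\Delta$. A path from $A$ to $B$ yields $A\geq B$ by transitivity. If there is none, then $\Delta\cup\{B>A\}$ is acyclic and thus consistent.

(c) A test $X$ opposes no remaining statement iff $A\subseteq X$ implies $B\subseteq X$ for the sides $A,B$ of each such statement. Every set has a least superset with this property, computable by forward chaining. Such a test can support a statement with sides $A,B$ iff the closure of $B$ does not include $A$. Such a test exists at all iff the closure of $\emptyset$ is not $V$. Now apply Lemma 1. ∎

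### 4.2 Encoding a Graph in a Profile

A *succinct graph* $H$ has node set $\{0,1\}^\ell$. It is given by Boolean circuits for partial maps $s_1,s_2,s_3,h$ on nodes, where $h(h(x))$ is never defined. There is a *soft arc* $(x,k)$ from $x$ to $s_k(x)$ and a *hard arc* from $x$ to $h(x)$, whenever these values are defined.

We construct from $H$, in polynomial time, a profile in which a middle ground may keep or drop soft arcs, while hard arcs always hold. As in Example 1, some stakeholders say that adding the successor of a node to an alternative does not improve it. Others contradict this. What survives is the consequence that a node is at least as good as its successor.

**Variables:** There are blocks $P$ and $Q$ of $\ell$ positions each, and a block $S$ of $\ell+2$ positions. Each position has two variables, one for each bit value. For a string $x$, let $P(x)\subseteq P$ contain the variable for $x_i$ at each position $i$, and similarly for $Q$ and $S$. We call $P\cup Q$ and $S$ the two *halves*. All variables introduced later are *auxiliary*.

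**Codes and Steps:** The *code* of a soft arc is $[x,k]=S(x,k)$, with $k$ written in two bits. The code of a node is
$$[x]=\begin{cases}P(x)&\text{if }h(x)\text{ is undefined},\\ P(h(x))\cup Q(x)&\text{otherwise.}\end{cases}$$
The only proper inclusions between codes are $[h(x)]\subsetneq[x]$. Each soft arc has two *steps*, namely the statements
$$[x]\geq[x,k]\qquad\text{and}\qquad[x,k]\geq[s_k(x)].$$

The steps are exactly the statements $N\geq f(N)$ for seven partial maps $f$ on codes. For each $k$, one map sends $[x]$ to $[x,k]$ when $h(x)$ is undefined, and it reads block $P$. Another does so when $h(x)$ is defined, and it reads $P\cup Q$. The seventh reads $S$ and sends $[x,k]$ to $[s_k(x)]$. Each map reads from one half and writes to the other.

**Computing Stakeholders:** For each map $f$, take a circuit of fan-in at most two with one input for each position that $f$ reads. It has one output for each variable $u$ of the other half. This output is true iff the input describes a code $N$ in the domain of $f$ with $u\in f(N)$. Pad the circuit so that every input is an ancestor of every output.

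Represent the two values of an input wire by the variables of its position, and those of every other wire by two fresh variables. For each gate and each row of its truth table, form a *rule* $C\Rightarrow u$, where $C$ represents the input values and $u$ the result. For each output, add a rule leading from its value "true" to the variable $u$ it stands for.

For each rule $r=(C\Rightarrow u)$ take a fresh variable $a_r$, and let the stakeholder $\Phi_f$ state
$$C\geq\{a_r\}\qquad\text{and}\qquad\{a_r\}\geq C\cup\{u\}.$$
By Lemma 6(a), these force indifference between the three sets. So a model satisfies $\Phi_f$ iff, for each rule, each of its tests includes all or none of $C$, $\{a_r\}$ and $C\cup\{u\}$. Such tests are closed under the rules, and hence $\Phi_f\models N\geq f(N)$. Splitting each rule into two statements is what allows us to handle P3⁺.

**Guards:** A set is *forbidden* if it consists of one auxiliary variable, of the two variables of one position, or of one variable from each half. An alternative is *dirty* if it includes a forbidden set, and *clean* otherwise. Codes are clean. Each of the following statements forms a stakeholder on its own:

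- (G1) $K\cup\{v\}>V\setminus\{v\}$, for each forbidden set $K$ and each $v\in V$;
- (G2) $\{v\}>\{a_r\}$, for each rule $r$ and each $v\neq a_r$.

All stakeholders are non-trivial. Their union is inconsistent, because $C\geq\{a_r\}$ contradicts the guard $\{a_r\}>V\setminus\{a_r\}$.

**Lemma 7.**

*(a) Every candidate with sides $A,B$ has one of the following forms:*

- *(i) $B\subsetneq A$;*
- *(ii) $A$ is dirty and not of the form $\{a_r\}$, and $B$ is clean;*
- *(iii) $A$ and $B$ are clean, and $N\subseteq A$ and $B\subseteq N'$ for some step $N\geq N'$.*

*(b) Every acyclic set of candidates is feasible, under both P3 and P3⁺.*

*(c) All steps are candidates. So is $A>B$ whenever $A$ is dirty and $\emptyset\neq B\subsetneq A$.*

*Proof.* (a) Statements with $A=B$ are trivial, so assume there is $v\in B\setminus A$. If $B$ includes a forbidden set $K$, the candidate entails
$$V\setminus\{v\}\ \geq\ A\ \geq\ B\ \geq\ K\cup\{v\},$$
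contradicting a guard G1. So $B$ is clean. If $A=\{a_r\}$, the candidate entails $\{a_r\}\geq\{v\}$, contradicting a guard G2. This gives (ii) when $A$ is dirty.

Let $A$ be clean. By Lemma 6(b), a guard $C>D$ entails the candidate only if $C\subseteq A$ and $B\subseteq D$. This fails for G1 since $A$ is clean, and for G2 since $B$ is clean and non-empty. So some $\Phi_f$ entails the candidate.

Let $X$ be the closure of $A$ under the rules for $f$, together with $a_r$ for every such rule $r$ whose body lies in the closure. If $A$ has a variable at each position that $f$ reads, the rules evaluate the circuit. Otherwise no output receives a value. So the non-auxiliary part of $X$ is $A\cup f(N)$ if $A$ includes some $N$ in the domain of $f$, and it is $A$ otherwise. In particular $X\neq V$, and the single test $X$ is a model of $\Phi_f$. Hence $B\subseteq X$. As $v\in B\setminus A$, the code $N$ exists and $v\in f(N)$. The clean set $B$ lies in one half, while $A$ and $f(N)$ lie in different halves. Thus $B\subseteq f(N)$.

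(b) Let $\Delta$ be any acyclic set of statements of the forms (i)–(iii). In $G(\Delta)$, arcs from clean sets lead to clean sets, and every arc that is not an inclusion ends in a clean set. So a dirty set is reachable only from its supersets. Also, the only other set reachable from $\{a_r\}$ is $\emptyset$.

Every stakeholder statement $\phi$ has sides $C,D$ with $C\not\subseteq D$, where $C$ is dirty or $D$ has the form $\{a_r\}$. So there is no path from $D$ to $C$. Hence $\Delta\cup\{\phi\}$ is acyclic, and consistent by Lemma 6(b).

(c) A step $N\geq N'$ is entailed by some $\Phi_f$ and falsified by the test $N$. The statement $A>B$ is entailed by a guard G1 with $K\subseteq A$ and $v\in A\setminus B$, and it is falsified by the test $\emptyset$. Each of these statements is acyclic on its own, so the argument for (b) applies to it. ∎

Candidates of form (iii) may be weaker than steps. The next lemma shows that they create no connections beyond those of $H$.

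**Lemma 8.** *Every path in $G(\Psi)$ from $[x]$ to $[y]$ has a* trace, *which is a walk in $H$ from $x$ to $y$. Every cycle has a trace that is a closed walk of positive length. Whenever the trace visits a node $z$ without entering or leaving it by a hard arc, the path or cycle visits $[z]$ at the corresponding point.*

*Proof.* Such paths and cycles stay among clean sets. Let $A_j\to B_j$, for $j=1,2,\dots$, be their arcs that are not inclusions. A cycle has at least one. Assign to each a step $N_j\geq N_j'$ as in (iii), assigning a step to itself. Then
$$N_{j+1}\subseteq A_{j+1}\subseteq B_j\subseteq N'_j,$$
and similar inclusions hold with $[x]$ and $[y]$ at the ends of a path. If the two outer codes are equal, the path visits that code. Otherwise they are $[h(z)]$ and $[z]$ for some $z$, and the trace takes this hard arc. An arc code is the right side of one step and the left side of one step. So the assigned steps come in consecutive pairs, each traversing one soft arc. ∎

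### 4.3 Unique Middle Grounds

**Theorem 9.** *For binary variables with $\vee$, under both P3 and P3⁺, UNIQUE is PSPACE-complete. So is entailment from the middle ground of a profile that is promised to have exactly one.*

*Proof.* Membership follows from Lemmas 2 and 6(c) together with Lemma 14 in Appendix A.

For hardness, fix a deterministic polynomial-space machine for a PSPACE-complete language, and an input length. The nodes of $H$ are configurations paired with a binary step counter, together with a final node $y$. Let $s_1$ send accepting configurations to $y$. On other configurations it performs one move and increases the counter, unless the machine has halted or the counter is exhausted. There are no other arcs.

This graph is acyclic. By Lemmas 8 and 7, $\Psi$ is acyclic, feasible and non-empty, so it is the unique middle ground. Let $x$ be the initial node for a given input. By Lemmas 6(b), 7(c) and 8, we have $\Psi\models[x]\geq[y]$ iff the machine accepts.

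For UNIQUE, add a soft arc from $y$ to $x$. If the machine rejects, $H$ is still acyclic and the middle ground is unique. If it accepts, some step $N\geq N'$ lies on a cycle of steps. Any model of $\Psi$ is then indifferent between $N$ and $N'$, and hence between $N$ and $N\cup N'$. But $N\cup N'>N$ is a candidate by Lemma 7(c). So $\Psi$ is inconsistent, and there are several middle grounds. ∎

In the first reduction, the profile depends only on the length of the input. This has the following consequence, however much time is spent on constructing a representation.

**Corollary 10.** *Unless PSPACE $\subseteq$ P/poly, unique middle grounds for binary variables with $\vee$ cannot in general be represented in size polynomial in the profile so that entailment is decidable in polynomial time.*

### 4.4 Entailment from Some or All Middle Grounds

**Theorem 11.** *For binary variables with $\vee$, under both P3 and P3⁺, SOME is NEXPTIME-hard for queries of two statements, and ALL is coNEXPTIME-hard for queries of one statement.*

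*Proof.* We reduce from Succinct 3SAT, which is NEXPTIME-complete (Papadimitriou and Yannakakis, 1986; Papadimitriou, 1994). An instance describes a 3CNF formula $F$ with $J$ variables and $L$ clauses, where $J$ and $L$ are written in binary. A circuit computes the $k$-th literal of the $j$-th clause.

**Graph:** Take the layers
$$\{\mathsf s\},\quad \{p_{i,0},p_{i,1}\}\ (1\leq i\leq J),\quad\{\mathbf 0\},\quad\{\mathbf 1\},\quad\{c_{j,1},c_{j,2},c_{j,3}\}\ (1\leq j\leq L),\quad\{\mathsf t\}$$
in this order, with a soft arc from each node to each node of the next layer. There is a hard arc from $c_{j,k}$ to $p_{i,b}$ if giving variable $i$ the value $b$ falsifies the $k$-th literal of clause $j$. Add a node $\mathsf r$, soft arcs $\mathsf r\to\mathsf t$ and $\mathsf t\to\mathsf s$, and a hard arc $\mathsf r\to\mathbf 0$.

Name the nodes by strings so that $\mathbf 0=0^\ell$ and $\mathbf 1=1^\ell$, leaving unused strings isolated. Then $[\mathbf 0]\cup[\mathbf 1]=P$. Take the profile of Section 4.2.

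**Cycles:** Closed walks avoid $\mathsf r$, and $H$ is acyclic without the arc $\mathbf 0\to\mathbf 1$. By Lemma 8, every cycle of $G(\Psi)$ visits $[\mathbf 0]$ and $[\mathbf 1]$. By Lemma 6(a),
$$\text{every }\Delta\subseteq\Psi\text{ that is not acyclic entails }[\mathbf 0]\geq P.\tag{1}$$

**Claim:** *$F$ is satisfiable iff $G(\Delta)$ has a path from $[\mathsf s]$ to $[\mathsf t]$ for some acyclic $\Delta\subseteq\Psi$.*

Given a satisfying assignment, choose a path through the layers that follows the assignment and then one true literal of each clause. Let $\Delta_0$ consist of the steps of this path. The trace of a cycle in $G(\Delta_0)$ would use only soft arcs of this path and hard arcs. A hard arc from a chosen node $c_{j,k}$ leads to a node $p_{i,b}$ that is not chosen, where the trace cannot continue. So $\Delta_0$ is acyclic.

Conversely, consider the trace of a path from $[\mathsf s]$ to $[\mathsf t]$ in an acyclic graph $G(\Delta)$. It avoids $\mathsf r$, so each visit to $\mathbf 0$ is a visit to $[\mathbf 0]$. Hence there is only one such visit. A hard arc or the arc $\mathsf t\to\mathsf s$ would force a second one. So the trace chooses one node in each layer, and the path visits the codes of these nodes in order. If a chosen $c_{j,k}$ had a hard arc to a chosen $p_{i,b}$, the inclusion $[p_{i,b}]\subsetneq[c_{j,k}]$ would close a cycle. The chosen assignment therefore satisfies all chosen literals. This proves the claim.

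**Some Middle Ground:** Let $\Gamma=\{([\mathsf s]\geq[\mathsf t]),\ (P>[\mathbf 0])\}$. If $F$ is satisfiable, then $\Delta_0\cup\{P>[\mathbf 0]\}$ is an acyclic set of candidates. By Lemma 7(b), it lies in a middle ground $M_0$, which entails $\Gamma$. Conversely, a middle ground that entails $\Gamma$ is acyclic by (1). By Lemma 6(b) and the claim, $F$ is satisfiable.

**All Middle Grounds:** We show that every middle ground entails $[\mathsf r]\geq[\mathsf s]$ iff $F$ is unsatisfiable.

Let $F$ be satisfiable. By (1), $M_0$ is acyclic. The trace of a path from $[\mathsf r]$ to $[\mathsf s]$ passes through $\mathsf t$, so such a path visits $[\mathsf t]$. In $G(M_0)$ it would close a cycle with the steps of $\Delta_0$. By Lemma 6(b), $M_0\not\models[\mathsf r]\geq[\mathsf s]$.

Let $F$ be unsatisfiable, and let $M$ be a middle ground. If $M$ is not acyclic, then by (1) and inclusion it entails $[\mathsf r]\geq[\mathbf 0]\geq P\geq[\mathsf s]$. If $M$ is acyclic, add the four steps of $\mathsf r\to\mathsf t$ and $\mathsf t\to\mathsf s$. Suppose that this creates a simple cycle. Its trace avoids $\mathsf r$, so it uses $\mathsf t\to\mathsf s$. The cycle then consists of a segment from $[\mathsf t]$ to $[\mathsf s]$, which contains all new steps it uses, and a path in $G(M)$ from $[\mathsf s]$ to $[\mathsf t]$. This contradicts the claim. So the enlarged set is acyclic and thus feasible. By maximality it equals $M$, and $M\models[\mathsf r]\geq[\mathsf s]$. ∎

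**Remark 1.** SOME remains NEXPTIME-hard even if a middle ground must be consistent with each entire set $\Phi_i$. Use the query $[\mathsf s]\geq[\mathsf t]$. Such a middle ground is acyclic by (1), since a guard entails $P>[\mathbf 0]$. Conversely, $\Delta_0$ is consistent with each guard by Lemma 7(b), and with each $\Phi_f$ because the test $\emptyset$ ties all statements involved.

## 5 Middle Grounds for Cancellative Operators

Let $\oplus$ be cancellative and let all domains be $\{0,\lambda\}$. A level then compares numbers of non-zero variables. We can write a statement as $d\geq0$ or $d>0$ with $d\in\{-1,0,1\}^V$. Put $d(Y)=\sum_{v\in Y}d_v$. A model $(Y_1,\dots,Y_k)$ satisfies the statement iff $(d(Y_1),\dots,d(Y_k))$ is non-negative, respectively positive, in the lexicographic order on $\mathbb Z^k$. We write vectors as linear expressions in the variables.

We reduce from the truth of formulas
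$$\Theta=\exists a\,\forall b\,\exists c\,\forall u\ \neg\theta(a,b,c,u),$$
where $a,b,c,u$ are tuples of Boolean variables and $\theta$ is in 3CNF. This problem is $\Sigma_4^p$-complete, and it is $\Pi_3^p$-complete if $a$ is empty (Stockmeyer, 1976; Wrathall, 1976). The positions of $z=(a,b,c)$ form index sets $I_a,I_b,I_c$, not all empty. Call an assignment $z$ *good* if $\theta(z,u)$ is false for all $u$.

### 5.1 Encoding a Formula in a Profile

**Variables:** Let $W$ consist of $t$, $q$, and variables $x_{i,0},x_{i,1}$ for each position $i$ of $z$. The set $V$ contains each $w\in W$, a partner $\bar w$ for each, and *hidden* variables introduced below. A *cell* is a pair $\{w,\bar w\}$ or a singleton consisting of a hidden variable.

Put $\hat w=w-\bar w$. A statement is *balanced* if all cells tie it, that is, if its vector is a combination of the vectors $\hat w$. A level $Y$ affects balanced statements only through its *signature* $(\hat w(Y))_{w\in W}$. Every vector in $\{-1,0,1\}^W$ is the signature of some level.

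**Target Statements:** Let $\Sigma$ consist of the following balanced statements:

- (S1) $\hat t>0$, $\ \hat t\geq0$ and $\hat q\geq\hat t$;
- (S2) $\hat t\geq\hat x_{i,0}+\hat x_{i,1}$, for $i\in I_a\cup I_b$;
- (S3) $\hat x_{i,0}\geq\hat t$ and $\hat x_{i,1}\geq\hat t$, for $i\in I_a$;
- (S4) $0\geq\hat x_{i,0}$ and $0\geq\hat x_{i,1}$, for $i\in I_c$;
- (S5) $\sum_i\hat x_{i,z_i}\geq\hat q$, for every good $z$.

The last family may be exponentially large.

**Lemma 12.** *One can construct in polynomial time a profile with inconsistent union whose balanced candidates are exactly the members of $\Sigma$. Under both P3 and P3⁺, a set of candidates of this profile is feasible iff its balanced members are consistent.*

*Proof.* There are three kinds of stakeholders.

**Guards:** For each $v\in V$, one stakeholder states $g^v>0$. Here $g^v$ is 1 on $v$, is 0 on the other member of its cell if there is one, and is $-1$ elsewhere.

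**Listed Statements:** Take hidden variables $o_1,o_2,o_3$. Let $O$ consist of the three statements $o_i-o_j-o_k\geq0$ with $\{i,j,k\}=\{1,2,3\}$. Their vectors sum to $-o_1-o_2-o_3$. So a model satisfies $O$ iff none of its levels contains an $o_i$. For each statement in S1–S4, with vector $e$, one stakeholder states $O$ together with $e+o_1\geq0$, or with $e+o_1>0$ if the statement is strict.

**Generated Statements:** Write $\mathbf e_w$ for the unit vectors of $\mathbb Z^W$. Let $\mathcal Y$ consist of the vectors
$$\pm\mathbf e_t,\qquad \mathbf e_{x_{i,0}},\qquad\mathbf e_{x_{i,1}},\qquad\pm(\mathbf e_q+\mathbf e_{x_{i,0}}+\mathbf e_{x_{i,1}})$$
for all $i$, and of $y^z=\mathbf e_q+\sum_i\mathbf e_{x_{i,1-z_i}}$ for all $z$ that are not good.

Having a signature in $\mathcal Y$ is an NP property of a set of non-hidden variables. So we can construct a 3CNF formula $\chi$, over these and further hidden variables, whose satisfying assignments restrict to exactly the sets with this property. We may assume that each clause has three distinct variables.

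Add a hidden variable $\iota$, a hidden variable $v'$ for each variable $v$ of $\chi$, and hidden variables $s,s'$ for each clause. Represent the literal $\neg v$ by $v'$, and form the equations
$$v+v'=\iota\qquad\text{and}\qquad l_1+l_2+l_3=\iota+s+s'$$
for all variables $v$ and all clauses $l_1\vee l_2\vee l_3$ of $\chi$. The only 0/1 solution with $\iota=0$ is zero. Those with $\iota=1$ describe exactly the satisfying assignments of $\chi$.

The last stakeholder $\Phi_0$ states $O$ and, for each equation $e=0$, both $e+o_1\geq0$ and $-e+o_1\geq0$. Its models are the sequences of levels that avoid the $o_i$ and solve all equations. The signatures of these levels are exactly the members of $\mathcal Y$.

All stakeholders are non-trivial. Guards from different cells satisfy $g^v+g^{w}\leq0$ coordinatewise, so the union is inconsistent.

**Feasibility:** Suppose a cell opposes a statement with vector $d$. Choose $v$ in this cell with $d_v=-1$. Then $d+g^v\leq0$ coordinatewise, so the statement contradicts a guard. Hence no cell opposes a candidate, and every unbalanced candidate is supported by some cell. Also, every stakeholder statement $\phi$ is supported by some cell.

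Given a model of some balanced statements, put all cells in front of it, starting with one that supports $\phi$. The new model satisfies these balanced statements, all unbalanced candidates, and $\phi$. This proves the claim on feasibility. It also shows that a balanced statement is a candidate iff it is non-trivial and entailed by a stakeholder.

**Balanced Candidates:** A balanced statement is non-trivial iff its vector $d$ is non-zero. We determine which of these statements each stakeholder entails.

A guard entails none, since its cell can be followed by a level that opposes $d$.

Consider the stakeholder for a listed statement with vector $e$. It entails this statement. If $d\neq e$, then $d_v<e_v$ for some non-hidden $v$, as both vectors sum to zero. If $d_v=-1$, take the level $\{v\}$ followed by a singleton level supporting $e$. Otherwise $d_v=0$ and $e_v=1$, and we take $\{v\}$ followed by a singleton level opposing $d$. Either model satisfies the stakeholder and violates $d\geq0$. If the listed statement is non-strict, the single level $\{t,\bar t\}$ shows that its strict version is not entailed. These stakeholders thus contribute exactly S1–S4.

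Finally, regard $d$ as a vector indexed by $W$. Then $\Phi_0\models d\geq0$ iff $d\cdot y\geq0$ for all $y\in\mathcal Y$. Since $\pm\mathbf e_t\in\mathcal Y$, the statement $d>0$ is never entailed. The displayed members of $\mathcal Y$ require
$$d_t=0,\qquad d_{x_{i,0}},\,d_{x_{i,1}}\geq0,\qquad d_q+d_{x_{i,0}}+d_{x_{i,1}}=0.$$
For non-zero $d$, this means that $d=\sum_i\mathbf e_{x_{i,z_i}}-\mathbf e_q$ for some $z$. Then $d\cdot y^{z'}$ is the Hamming distance of $z$ and $z'$ minus one. So $d\geq0$ is entailed iff $z$ is good. This gives S5. ∎

### 5.2 Uniqueness and Entailment

**Theorem 13.** *For cancellative operators and domains $\{0,\lambda\}$, under both P3 and P3⁺, UNIQUE is $\Sigma_3^p$-hard, SOME is $\Sigma_4^p$-hard and ALL is $\Pi_4^p$-hard. Queries of one statement suffice.*

*Proof.* Take the profile of Lemma 12, and let $\varphi$ be the statement $\hat q\geq\hat t$.

Suppose that $\Theta$ is true, with witness $a$. Let $\Delta$ consist of $\hat t>0$, the statements S2, S4 and S5, and $\hat x_{i,1-a_i}\geq\hat t$ for $i\in I_a$. A single level satisfies $\Delta$ if its signature is 1 on $t$ and on these variables $x_{i,1-a_i}$, and 0 elsewhere. So $\Delta$ lies in a middle ground.

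Assume that some model satisfies $\Delta\cup\{\varphi\}$. Cut it off after the first level that does not tie $\hat t$. It still satisfies $\hat t>0$ and all the non-strict statements. Now $\hat t$ evaluates to $(0,\dots,0,1)$, the least positive element of the lexicographic order. By S2, for each $i\in I_b$ there is therefore a bit $b_i$ with $\hat x_{i,b_i}\leq0$. For $i\in I_a$ we have $\hat x_{i,a_i}\leq\hat t-\hat x_{i,1-a_i}\leq0$. Choose $c$ so that $z=(a,b,c)$ is good. Using S4 and S5,
$$0\ \geq\ \sum_i\hat x_{i,z_i}\ \geq\ \hat q\ \geq\ \hat t\ >\ 0,$$
a contradiction. So some middle ground entails $\hat t>\hat q$.

Suppose that $\Theta$ is false, and let $\Delta\subseteq\Sigma$ be consistent. We show that $\Delta\cup\{\varphi\}$ is consistent. If $\hat t>0$ is not in $\Delta$, the level $\{t,\bar t\}$ is a model. Otherwise, for each $i\in I_a$, the set $\Delta$ omits one of the three statements for $i$ in S2 and S3. We define a signature $y$ with $y_t=y_q=1$.

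- For $i\in I_a$, choose $(y_{x_{i,0}},y_{x_{i,1}})$ among $(1,1),(0,1),(1,0)$ so that the other two statements hold. Choose $a_i$ with $y_{x_{i,1-a_i}}=1$.
- As $\Theta$ is false, there is $b$ such that no $(a,b,c)$ is good. For $i\in I_b$, put $y_{x_{i,1-b_i}}=1$ and $y_{x_{i,b_i}}=0$.
- For $i\in I_c$, put $y_{x_{i,0}}=y_{x_{i,1}}=0$.

Every good $z$ differs from $(a,b)$ at some $i\in I_a\cup I_b$, and there $y_{x_{i,z_i}}=1$. So a level with signature $y$ satisfies S5, and hence all of $\Delta\cup\{\varphi\}$. By Lemma 12 and maximality, every middle ground contains $\varphi$.

Thus $\Theta$ is true iff some middle ground entails $\hat t>\hat q$, and it is false iff all middle grounds entail $\varphi$.

If $a$ is empty, the first argument shows that $\Sigma$ is inconsistent when $\Theta$ is true. When $\Theta$ is false, the signature $y$ satisfies all of $\Sigma$. By Lemmas 2 and 12, the middle ground is unique iff $\Theta$ is false. ∎

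Proposition 5 and Theorems 9, 11 and 13 together prove Theorem 3.

## 6 Conclusion

For continuous operators satisfying our assumptions, one algebraic property determines the cost of entailment from middle grounds. Cancellative operators keep models short and place the problem at the fourth level of the polynomial hierarchy. Saturating operators make it complete for NEXPTIME or coNEXPTIME, even where each stakeholder's preferences are easy to reason with. Imposing P3 on the whole middle ground neither guarantees uniqueness nor lowers these bounds.

Our reductions use overlapping levels and an unbounded number of stakeholders, so restricting either may lower the complexity. We also leave open the exact complexity of UNIQUE for saturating operators on larger domains, and that of UNIQUE and ALL under the postulate of Remark 1.

## A Proofs in Section 4

The upper bounds in Theorem 9 require consistency tests for $\Psi$, and for $\Psi$ with one further statement.

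**Lemma 14.** *For binary variables with $\vee$, let $\Delta$ be a possibly exponentially large set of statements with a polynomial-time membership test. Consistency of $\Delta$ is decidable in polynomial space.*

*Proof.* Let $\succeq_0$ be reachability in $G(\Delta)$. A *class* at stage $k$ is an equivalence class $Z$ of the pre-order $\succeq_k$. Write $U(Z)$ for the union of its members. Obtain $\succeq_{k+1}$ by adding the pair $(D,\,D\cup U(Z))$ for each class $Z$ and each set $D$ that includes a member of $Z$, and closing transitively. By Lemma 6(a), every model of $\Delta$ respects all these relations.

**The stages stabilise.** Call a class at stage $k$ *new* if $k=0$ or it is not a class at stage $k-1$. Let $\rho(Z)$ be $2|U(Z)|+1$ if $U(Z)\in Z$, and $2|U(Z)|$ otherwise.

A new class $Z'$ at stage $k+1$ contains both ends of an added pair $(D,\,D\cup U(Z))$ that is not in $\succeq_k$. The class $Z$ is new at stage $k$, since otherwise the pair would have been added before. We have $U(Z)\subseteq U(Z')$. If equality holds, then $D\subseteq U(Z)$, and so $U(Z')=D\cup U(Z)$ belongs to $Z'$. In that case $U(Z)\notin Z$, since otherwise $D\succeq_kU(Z)$ would already hold. In both cases $\rho(Z')>\rho(Z)$.

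As $0\leq\rho\leq2m+1$, no class is new at stage $2m+2$. So the relation $\succeq_{2m+2}$, which we denote by $\succeq$, is a fixed point.

**Consistency.** If $\emptyset$ and $V$ share a class of $\succeq$, or the two sides of a strict statement in $\Delta$ do, then $\Delta$ is inconsistent. Suppose neither happens. At the fixed point each class contains its union. Write $\mathrm{cl}(A)$ for the union of the class of $A$. If $A\subseteq X$ and $X=\mathrm{cl}(X)$, then $X\cup\mathrm{cl}(A)$ is in the class of $X$, so $\mathrm{cl}(A)\subseteq X$.

List the sets $\mathrm{cl}(A)\neq V$ from worst to best along a linear extension of $\succeq$, and use them as tests. The list contains $\mathrm{cl}(\emptyset)$, so it is non-empty. No test separates members of one class. As in Lemma 6(b), different classes are ranked strictly according to the extension. This is a model of $\Delta$.

**Space.** Given an oracle for $\succeq_k$, the relation $\succeq_{k+1}$ is reachability in a graph on $2^m$ nodes whose arcs can be recognised in polynomial space. It is thus decidable in polynomial space (Savitch, 1970). The recursion has depth $2m+2$, so the total space is polynomial. ∎
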